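# Optimal infeasibility rates for bounded-penalty Augmented Lagrangian methods with variable lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Augmented Lagrangian method of Birgin, Floudas and Martínez lets each subproblem carry its own valid constraints. We determine what this freedom costs in the outer iteration. We assume that an augmented Lagrange multiplier exists and that the penalty parameters are bounded. We consider all deterministic updating rules that see the penalized constraints only through their values at the iterates, and we take the worst case over all dimensions.

With exactly solved subproblems, the least infeasibility that can be guaranteed after $N$ iterations is, in natural units, exactly $2/\sqrt N$. The remaining results need a convexity assumption. Under it, the value is exactly $1/\sqrt N$, and the first-order update attains it. If constraints are added but never dropped, the value is $(\sqrt6+o(1))/N^{3/2}$. If the lower-level set changes fewer than $S$ times, and fewer than $T$ of the changes are not reductions, the optimal order is $T\sqrt S/N^2$. For averages of the iterates it is $T/N^2$, with sharp asymptotic constant $\pi$ when $T=1$. After normalization, all the lower bounds come from linear programs that the classical method solves in two iterations if the valid constraints are omitted.

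**Key words:** Augmented Lagrangians, global optimization, valid constraints, lower complexity bounds, acceleration.

## 1 Introduction

Global optimization algorithms continually generate constraints that are known to hold at a solution, such as tightened bounds and outer approximations of the feasible set. Since these constraints do not change the solution, adding them is usually considered harmless.

Birgin, Floudas and Martínez [3] built this practice into the Augmented Lagrangian method of [1]. Their $k$-th subproblem is solved to $\varepsilon_k$-global optimality on $\Omega\cap P_k$, where $P_k$ is any closed set that contains a fixed global minimizer. They proved that limit points are $\varepsilon$-global minimizers, where $\varepsilon=\lim\varepsilon_k$, without giving a rate. They also remarked, on the basis of the theory for a fixed set, that the penalty parameter tends to stay bounded. Their experiments suggested that the outer iteration leaves little room for improvement. Finite termination was studied later in [5]. The iteration bounds in [2, 4] allow the penalty parameter to grow geometrically and do not involve variable sets.

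Here we ask how well any multiplier update can perform when the sets $P_k$ vary and the penalty parameters do not exceed $\rho$. Performance is measured by infeasibility, the quantity tested by the stopping criterion of [3]. Suppose that there is an augmented Lagrange multiplier of norm at most $R$ for some penalty parameter $\rho_0<\rho$. Table 1 gives the answers.

| Lower-level sets | Best iterate | Best average of iterates |
|---|---|---|
| Closed, no convexity | $2/\sqrt N$ | not considered |
| Convex case, arbitrary | $1/\sqrt N$ | $1/N$ |
| Convex case, nested | $1/\sqrt{V_N}\sim\sqrt6/N^{3/2}$ | $1/W_N\sim\pi/N^2$ |
| Convex case, fixed | $\Theta(1/N^2)$ (known order) | $1/W_N\sim\pi/N^2$ |
| Convex case, fewer than $S$ changes, fewer than $T$ of them not reductions | $\Theta(T\sqrt S/N^2)$ | $\Theta(T/N^2)$ |

Table 1: Optimal worst-case infeasibility after $N$ exactly solved subproblems, in units of $R/(\rho-\rho_0)$. "Convex case" means Assumption 2 below. The numbers $V_N$ and $W_N$ are defined in (11).

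The lower bounds use $2N$ variables and $2N$ constraints. They apply to deterministic rules that use values, but not derivatives, of the penalized constraints. Within this model, and in the convex case, three conclusions follow.

- If the sets may vary freely, as in [3], the first-order update cannot be improved, even by a constant factor.
- If old constraints are kept, acceleration is possible, but the optimal exponent for the iterates is $3/2$ instead of $2$.
- For averaged iterates, nested sets cost nothing at all, while dropping constraints can destroy acceleration.

The closest earlier work concerns a fixed convex problem. There the method of multipliers is a proximal point method [21], whose tight rate in our units is $1/N$ [8], and Güler [9] showed how to accelerate it. For the related task of making a gradient small, Nesterov [20] and Kim and Fessler [12] obtained the order $N^{-3/2}$. This was later improved to $N^{-2}$ [13, 14, 15], which is optimal [18]. Exact lower bounds for objective values are given in [7] for gradient methods and in [10] for proximal methods. Acceleration for time-varying objectives with bounded drift is studied in [11]. Our dual functions have no drift bound, but they share a maximizer.

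We borrow the resisting oracle from [19], and from [7, 10] the idea of matching a hard instance to the weights of a convergence proof. Other borrowed ingredients are credited where they appear. We know of no earlier lower bounds for variable lower-level sets. We also know of no earlier determination of $W_N$, or of the constant $\pi$, for a fixed set.

Section 2 defines the class of algorithms and Section 3 constructs the hard problems. Arbitrary sets are treated in Section 4, nested sets in Section 5, and the intermediate cases in Section 6. Section 7 contains final remarks.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_i$ for the canonical vectors, and $t_+=\max\{0,t\}$.

## 2 The outer algorithm

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuous and $\Omega$ is closed. Let $z$ be a global minimizer and $f^*=f(z)$. Up to a term that does not depend on $x$, the Augmented Lagrangian of [3] is

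$$L_\rho(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle+\frac\rho2\|h(x)\|^2 .$$

**Assumption 1.** For given $\rho_0\ge0$ and $R>0$, there is $\lambda^*$ with $\|\lambda^*\|\le R$ and $L_{\rho_0}(x,\lambda^*)\ge f^*$ for all $x\in\Omega$.

This assumption is in force throughout. It says that $\lambda^*$ is an augmented Lagrange multiplier; see [6] for existence conditions.

**Algorithm 2.1**

Let $N\ge1$, $\rho>\rho_0$ and $\varepsilon\ge0$. Perform the following steps for $k=1,\dots,N$.

**Step 1.** Choose $\lambda^k\in\mathbb R^m$ and $\rho_k\in(\rho_0,\rho]$.

**Step 2.** For a closed set $P_k\ni z$, receive $x^k\in\Omega\cap P_k$ such that

$$L_{\rho_k}(x^k,\lambda^k)\le L_{\rho_k}(x,\lambda^k)+\varepsilon\quad\text{for all }x\in\Omega\cap P_k. \tag{2}$$

As in [3], we assume that such points exist.

A *rule* is a deterministic way of performing Step 1. It does not choose the sets $P_k$. It may depend on all the parameters, on $f$ and $\Omega$, on the whole sequence $P_1,\dots,P_N$, and on $x^j$ and $h(x^j)$ for $j<k$. It has no other access to $h$.

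The rules that attain our bounds use only the parameters and the values $f(x^j)$ and $h(x^j)$. Their guarantees remain valid if $P_k$ is generated while subproblem $k$ is being solved.

We measure the outcome by

$$\delta=\min_{k\le N}\|h(x^k)\|,\qquad \bar\delta=\min\{\|u\| : u\in\operatorname{conv}\{h(x^1),\dots,h(x^N)\}\}.$$

When $h$ is affine, $\bar\delta$ is the infeasibility of the best average of the iterates. The *minimax value* of $\delta$ or $\bar\delta$ is the infimum, over all rules, of its worst case. The worst case is taken over all admissible problems of any dimension, all admissible sets, and all answers that satisfy (2).

**Assumption 2.** For every $k$, the set $Y_k=\{(h(x),t) : x\in\Omega\cap P_k,\ t\ge L_{\rho_0}(x,0)\}$ is convex.

This assumption is used only where stated. It holds if $h$ is affine, the sets $\Omega\cap P_k$ are convex, and $f+\frac{\rho_0}2\|h\|^2$ is convex.

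Let $1\le T\le S\le N$ be integers. A sequence of sets has *type* $(S,T)$ if $P_{k+1}\ne P_k$ for fewer than $S$ indices and $P_{k+1}\not\subset P_k$ for fewer than $T$ indices. Fixed, nested and arbitrary sequences have types $(1,1)$, $(N,1)$ and $(N,N)$, respectively. We write $E_N(S,T)$ and $\bar E_N(S,T)$ for the minimax values of $\delta$ and $\bar\delta$ over sequences of type $(S,T)$, under Assumptions 1 and 2 and with $\varepsilon=0$.

**Remark.** An inequality $g(x)\le0$ can be written as $g(x)+s=0$, with $s\ge0$ in the lower level. Minimizing over $s$ gives the Augmented Lagrangian of [3], and $g(x^k)+s^k$ is the vector $V^k$ in its stopping criterion. Our upper bounds therefore apply to inequalities when the assumptions hold for this reformulation, provided that multiplier estimates of either sign are allowed.

**Normalization.** Define

$$\sigma=\rho-\rho_0,\qquad D=R/\sigma .$$

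Replace $f$ by $(f+\frac{\rho_0}2\|h\|^2)/\sigma$ and $\rho_k$ by $(\rho_k-\rho_0)/\sigma$, and divide the multipliers and $\varepsilon$ by $\sigma$. This leaves (2) unchanged. In all constructions and proofs we therefore take

$$\rho_0=0,\qquad\rho=1,\qquad\|\lambda^*\|\le D.$$

All our rules use $\rho_k=1$. We write

$$u^k=h(x^k),\qquad \mu^k=\lambda^k+u^k,\qquad d_k=f(x^k)+\langle\mu^k,u^k\rangle .$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, $\varepsilon=0$, and $\rho_k=1$ for all $k$. Then*

$$d_k\le f^*\le f(x^j)+\langle\lambda^*,u^j\rangle\quad\text{for all }j,k, \tag{3}$$

$$d_j-d_k\ge\langle\mu^j-\mu^k,u^j\rangle\quad\text{whenever }P_j\subset P_k. \tag{4}$$

*Proof.* The point $(u^k,f(x^k))$ minimizes $t+\langle\lambda^k,u\rangle+\frac12\|u\|^2$ on the convex set $Y_k$. The first-order condition gives $d_k\le f(x)+\langle\mu^k,h(x)\rangle$ for all $x\in\Omega\cap P_k$. Taking $x=z$ gives the first inequality in (3), and taking $x=x^j$ gives (4). The second inequality in (3) is Assumption 1. □

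## 3 A family of hard problems

Let $n=m=2N$. Our hard problems are the linear programs

$$\text{Minimize } -\langle a,x\rangle\quad\text{subject to}\quad Qx=0,\quad x\in\Omega. \tag{5}$$

Here $Q$ is orthogonal with columns $q_1,\dots,q_{2N}$, and $a_i=0$ for $i>N$. The set $\Omega$ is a box that contains $a$ and all the sets $P_k$ used below. The only feasible point is $z=0$. Assumption 1 holds with $\lambda^*=Qa$ as soon as $\|a\|\le D$.

Without the sets $P_k$ this problem is easy. The classical method, with $\lambda^1=0$ and $\lambda^2=\lambda^1+h(x^1)$, finds $x^1=a$, $\lambda^2=\lambda^*$ and $x^2=z$.

The vector $a$ and the sets $P_k\subset\operatorname{span}\{e_1,\dots,e_N\}$ will be fixed in advance. Only $Q$ depends on the rule. Once the rule has produced $\lambda^k$, we choose a unit vector $q_k$ orthogonal to the $2k-1$ vectors $q_1,\dots,q_{k-1},\lambda^1,\dots,\lambda^k$. After iteration $N$ we complete $Q$ to an orthogonal matrix.

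With these choices, $\langle\lambda^k,q_i\rangle=0$ for $k\le i\le N$. So the objective of subproblem $k$ on $P_k$ is

$$\sum_{i=1}^N\Big(-a_ix_i+\frac{\rho_k}2x_i^2\Big)+\sum_{i<k}\langle\lambda^k,q_i\rangle x_i , \tag{6}$$

which involves no future column. If $x^k\in\operatorname{span}\{e_1,\dots,e_k\}$, then $h(x^k)$ involves no future column either. As long as this happens, the construction is well defined and describes a true run of the rule on (5).

For the convex case, take numbers $\ell_1,\dots,\ell_N>0$. Split $\{1,\dots,N\}$ into intervals called *chains*, and split each chain into intervals called *blocks*. Let $k^-$ be the first index of the block of $k$, and $k^+$ the last index of the chain of $k$. Define

$$c_k=\sum_{j=k}^{k^+}\ell_j^2,\qquad a_k=\frac{c_k}{\ell_k},\qquad P_k=\operatorname{conv}\big(\{0\}\cup\{\ell_ie_i : k^-\le i\le k^+\}\big). \tag{7}$$

Assumption 2 holds. If there are at most $S$ blocks and at most $T$ chains, the sequence has type $(S,T)$. Each $P_k$ is described by bounds and by the single inequality $\sum_{i\le N}x_i/\ell_i\le1$, so only the bounds vary with $k$. Multiplying all the $\ell_k$ by a constant multiplies $a$ by the same constant.

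**Lemma 2.** *For the data (7) and every rule, there is an orthogonal $Q$ such that the run with $\varepsilon=0$ satisfies*

$$\|h(x^k)\|\ge\Big(\sum_{i=k^-}^{k}\ell_i^{-2}\Big)^{-1/2}\ \text{ for all }k,\qquad \bar\delta\ge\Big(\sum_{i=1}^N\ell_i^{-2}\Big)^{-1/2}.$$

*Proof.* Write $x_i=\ell_i\xi_i$. Then $P_k$ is given by $\xi\ge0$ and $\sum\xi_i\le1$, with $\xi$ supported on $\{k^-,\dots,k^+\}$. The function (6) is strictly convex, and we let $\xi$ be its minimizer. For $i\ge k$, its derivative with respect to $\xi_i$ is $\partial_i=-c_i+\rho_k\ell_i^2\xi_i$.

Suppose that $\xi_i>0$ for some $i>k$. Then $\xi_k<1$, and

$$\partial_k<-c_k+\ell_k^2=-c_{k+1}\le-c_i<\partial_i .$$

Moving mass from $\xi_i$ to $\xi_k$ decreases (6), which is a contradiction. Similarly, if $\sum\xi_i<1$, then $\partial_k<-c_k+\ell_k^2\le0$, and increasing $\xi_k$ decreases (6).

Hence $x^k\in\operatorname{conv}\{\ell_ie_i : k^-\le i\le k\}$, and the construction of $Q$ is well defined. Every iterate, and every convex combination of iterates, satisfies $\sum x_i/\ell_i=1$. Since $\|Qx\|=\|x\|$, both bounds follow from the Cauchy–Schwarz inequality. □

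## 4 Arbitrary lower-level sets

We begin with the setting of [3], in which the sets are merely closed and the subproblems are solved inexactly.

**Theorem 1.** *Under Assumption 1, with arbitrary closed sets $P_k\ni z$ and tolerance $\varepsilon\ge0$, the minimax value of $\delta$ is*

$$\Delta=\frac D{\sqrt N}+\sqrt{\frac{D^2}N+\frac{2\varepsilon}\sigma}.$$

*The lower bound holds even if all the sets $P_k$ are equal.*

*Proof.* Let $r=D/\sqrt N$. After normalization, $\Delta$ is the positive solution of $\Delta/2-\varepsilon/\Delta=r$.

*Upper bound.* By (2) with $x=z$ and by Assumption 1,

$$\langle\lambda^*-\lambda^k,u^k\rangle\ge\tfrac12\|u^k\|^2-\varepsilon . \tag{8}$$

We may assume that no $u^k$ vanishes. Start from $\lambda^1=0$ and project onto the half-space in which (8) locates $\lambda^*$, as in the relaxation method [17]:

$$\lambda^{k+1}=\lambda^k+\Big(\frac12-\frac{\varepsilon}{\|u^k\|^2}\Big)_+u^k .$$

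Then

$$\|\lambda^{k+1}-\lambda^*\|^2\le\|\lambda^k-\lambda^*\|^2-\Big(\frac{\|u^k\|}2-\frac{\varepsilon}{\|u^k\|}\Big)_+^2 .$$

Summing over $k$ shows that $\|u^k\|/2-\varepsilon/\|u^k\|\le r$ for some $k\le N$. For this index, $\|u^k\|\le\Delta$.

*Lower bound.* In (5) take $a_1=\dots=a_N=r$ and $P_k=\{0,\Delta e_1,\dots,\Delta e_N\}$. The function (6) vanishes at $0$. At all the points $\Delta e_i$ with $i\ge k$ it takes the same value, which is at most $-r\Delta+\Delta^2/2=\varepsilon$. So the best of $\Delta e_1,\dots,\Delta e_k$ satisfies (2), and we return it as $x^k$. The construction of Section 3 is then well defined, and $\|h(x^k)\|=\Delta$ for all $k$. □

**Theorem 2.** *Under Assumptions 1 and 2, with $\varepsilon=0$,*

$$E_N(N,N)=\frac D{\sqrt N},\qquad \bar E_N(N,N)=\frac DN .$$

*These values are attained by $\rho_k=\rho$, $\lambda^1=0$ and $\lambda^{k+1}=\lambda^k+\kappa\sigma h(x^k)$, with $\kappa=1$ and $\kappa=2$ respectively.*

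*Proof.* By (3) with $j=k$, we have $\langle\lambda^*-\lambda^k,u^k\rangle\ge\|u^k\|^2$. Substitute $\lambda^k=\kappa\sum_{j<k}u^j$ and sum over $k$. With $s=\sum_{k\le N}u^k$, we obtain

$$\langle\lambda^*,s\rangle-\frac\kappa2\|s\|^2\ge\Big(1-\frac\kappa2\Big)\sum_{k=1}^N\|u^k\|^2 .$$

For $\kappa=1$ the left-hand side is at most $D^2/2$, so $N\delta^2\le D^2$. For $\kappa=2$ we get $\|s\|\le D$, so $\bar\delta\le D/N$.

For the lower bounds, apply Lemma 2 with $N$ chains of length one and $\ell_k=D/\sqrt N$. Then $\|a\|=D$, $\delta\ge D/\sqrt N$ and $\bar\delta\ge D/N$. □

**Remarks.**

1. For $\rho_0=0$, the choice $\kappa=1$ is the update of [3] with inactive safeguards. Without Assumption 2, this update can cycle at a fixed penalty parameter. For $f(x)=-Dx$, $h(x)=x$ and $P_k=\{0,\pm2D\}$, the sequence $2D,-2D,2D,\dots$ is a legitimate run. The rule of Theorem 1 avoids this by halving the step.

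2. Valid constraints can make the penalty parameters of [3] unbounded, even with one variable. That algorithm multiplies $\rho_k$ by $\gamma>1$ whenever $|h(x^k)|>\tau|h(x^{k-1})|$, where $\tau<1$. Take $f(x)=-x$, $h(x)=x$, $\Omega=[-1/\rho_1,1/\rho_1]$, $\lambda^1=0$, exact solutions, and a safeguarding interval that contains $[0,1]$. With $P_k=\mathbb R$ we get $x^2=0$, and the penalty parameter never changes.

   Now let $P_k=[-\beta_k,\beta_k]$, where $\beta_k=(2\gamma)^{-2\lceil k/2\rceil}/\rho_1$. Since $\rho_k\beta_k\le2^{-k}$, induction gives $1-\lambda^k\ge2^{1-k}$ and $x^k=\beta_k$. Thus $x^k=x^{k-1}\ne0$ for every even $k$, and $\rho_k\to\infty$.

## 5 Nested lower-level sets

In this section Assumption 2 holds, $\varepsilon=0$, and constraints are never dropped.

**Algorithm 5.1**

Let a center $\nu\in\mathbb R^m$ and weights $b_k>0$, $w_k\ge0$ be given, and put $A_k=b_1+\dots+b_k$. Set $A_0=0$ and $y^0=s^0=\mu^0=0$. Perform the following steps for $k=1,2,\dots$

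**Step 1.** Set

$$\lambda^k=\frac{A_{k-1}\mu^{k-1}+b_k(\nu+y^{k-1})+w_ks^{k-1}}{A_k}.$$

**Step 2.** Solve the subproblem, obtaining $u^k$ and $\mu^k=\lambda^k+u^k$.

**Step 3.** Set $y^k=y^{k-1}+b_ku^k$ and $s^k=s^{k-1}+w_ku^k$.

For $w=0$ this is Güler's scheme [9] with general weights, analogous to the gradient methods of [12]. The second sum $s^k$ serves to optimize the average.

**Lemma 3.** *If $P_1\supset\dots\supset P_K$, then, for every $\lambda\in\mathbb R^m$,*

$$\begin{aligned}&2\sum_{k=1}^Kb_k\big(f(x^k)+\langle\lambda,u^k\rangle-d_K\big)+\|\nu+y^K-\lambda\|^2+\|s^K\|^2\\&\qquad+\sum_{k=1}^K(2A_k-b_k^2-w_k^2)\|u^k\|^2\ \le\ \|\nu-\lambda\|^2 .\end{aligned}\tag{9}$$

*Proof.* We use nestedness only through the following case of (4):

$$d_k-d_{k-1}\ge\langle\mu^k-\mu^{k-1},u^k\rangle,\qquad k=2,\dots,K. \tag{10}$$

Set $d_0=0$. By (10), the equality $A_0=0$, and Step 1,

$$\begin{aligned}A_kd_k-A_{k-1}d_{k-1}-b_kf(x^k)&=A_{k-1}(d_k-d_{k-1})+b_k\langle\mu^k,u^k\rangle\\&\ge\langle A_k\mu^k-A_{k-1}\mu^{k-1},u^k\rangle\\&=A_k\|u^k\|^2+b_k\langle\nu+y^{k-1},u^k\rangle+w_k\langle s^{k-1},u^k\rangle .\end{aligned}$$

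Subtract $b_k\langle\lambda,u^k\rangle$ from both sides and multiply by $2$. By Step 3, the right-hand side becomes

$$(2A_k-b_k^2-w_k^2)\|u^k\|^2+\|\nu+y^k-\lambda\|^2-\|\nu+y^{k-1}-\lambda\|^2+\|s^k\|^2-\|s^{k-1}\|^2 .$$

Summing over $k$ gives (9). □

Let $\mathcal C_N$ be the set of pairs $(b,w)\in\mathbb R^N\times\mathbb R^N$ such that $b_k^2+w_k^2\le2A_k$ for all $k$. This set is convex. It is compact because $(b_k-1)^2+w_k^2\le1+2A_{k-1}$. The point $b=(1,\dots,1)$, $w=0$ satisfies all its constraints strictly. Define

$$V_N=\max_{\mathcal C_N}\sum_{k=1}^Nw_k^2,\qquad W_N=\max_{\mathcal C_N}\sum_{k=1}^Nw_k . \tag{11}$$

**Theorem 3.** *Under Assumptions 1 and 2, with $\varepsilon=0$, for all $N\ge1$ and $1\le S\le N$,*

$$E_N(N,1)=\frac D{\sqrt{V_N}},\qquad \bar E_N(S,1)=\frac D{W_N}.$$

*Both values are attained by Algorithm 5.1 with $\nu=0$ and suitable weights.*

*Proof.* We use (7) with a single chain, so that $c_k=\sum_{j\ge k}\ell_j^2$. If $b$ satisfies

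$$c_k=\ell_k^2b_k\quad\text{for all }k, \tag{12}$$

then $b_k\ge1$, and changing the order of summation gives

$$\sum_k\ell_k^2(2A_k-b_k^2)=\sum_k(2b_kc_k-\ell_k^2b_k^2)=\sum_k\frac{c_k^2}{\ell_k^2}=\|a\|^2 . \tag{13}$$

Also, by (3), the first sum in (9) is nonnegative when $\lambda=\lambda^*$.

*Case 1 (best iterate).* The number $V_N$ is the maximum of the concave function $\sum_k(2A_k-b_k^2)$ subject to $2A_k-b_k^2\ge0$ for all $k$. Let $b$ be a maximizer. By Slater's condition it has KKT multipliers $\eta_k\ge0$. Put $\ell_k^2=1+\eta_k$. Stationarity with respect to $b_k$ is exactly (12). Complementarity and (13) give $\|a\|^2=V_N$.

Run Algorithm 5.1 with these $b_k$ and with $w=0$. By (9),

$$V_N\delta^2\le\sum_k(2A_k-b_k^2)\|u^k\|^2\le D^2 .$$

Conversely, multiply all the $\ell_k$ by $D/\sqrt{V_N}$, so that $\|a\|=D$, and take blocks of length one. Lemma 2 gives $\delta\ge\min_k\ell_k\ge D/\sqrt{V_N}$ for every rule.

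*Case 2 (best average).* Let $(b,w)$ maximize $2\sum_kw_k$ on $\mathcal C_N$, and denote its KKT multipliers by $\ell_k^2$. Stationarity with respect to $w_k$ gives $\ell_k^2w_k=1$. Hence $\ell_k>0$, $w_k>0$, and all the constraints are active. Stationarity with respect to $b_k$ is again (12). By (13),

$$\|a\|^2=\sum_k\ell_k^2w_k^2=W_N=\sum_k\ell_k^{-2}.$$

With these weights, (9) gives $\|s^N\|\le D$. Since $s^N/W_N$ is a convex combination of the $u^k$, we have $\bar\delta\le D/W_N$.

Conversely, multiply all the $\ell_k$ by $D/\sqrt{W_N}$ and take a single block, so that the set $P_k$ is fixed. Then $\|a\|=D$, and Lemma 2 gives $\bar\delta\ge D/W_N$ for every rule. □

**Theorem 4.** *The numbers (11) satisfy*

$$\frac{N(N+1)(N+2)}6\le V_N\le\frac{N^3}6+O(N^{5/2}),\qquad \frac{N(N-1)}\pi\le W_N\le\frac{N^2}\pi+4N^{3/2}.$$

*Proof.* For $(b,w)\in\mathcal C_N$, put $r_k=\sqrt{2A_k}$. Then $b_k\le r_k$ and $r_k^2\le r_{k-1}^2+2r_k$, so $r_k\le1+(1+r_{k-1}^2)^{1/2}$. Starting from $r_1\le2$ and using $(1+t^2)^{1/2}\le t+1/(2t)$, induction gives

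$$b_k\le r_k\le k+\sqrt k. \tag{14}$$

*Bounds for $V_N$.* We have

$$\sum_k(2A_k-b_k^2)=\sum_kk^2-\sum_k(N+1-k-b_k)^2 .$$

The weights $b_k=\min\{k,N+1-k\}$, which rise and fall like those of [12], are feasible and give the value $N(N+1)(N+2)/6$. For any feasible $b$, (14) shows that the last sum is at least

$$\sum_k(N+1-2k-\sqrt N)_+^2=\frac{N^3}6-O(N^{5/2}).$$

*Lower bound for $W_N$.* Let $\omega=\pi/2$ and take

$$r_k=\frac N\omega\sin\frac{k\omega}N,\qquad b_k=\frac{r_k^2-r_{k-1}^2}2,\qquad w_k=r_k\sin\frac{(k-1)\omega}N. \tag{15}$$

Then $0<b_k\le r_k(r_k-r_{k-1})\le r_k\cos((k-1)\omega/N)$, so $(b,w)\in\mathcal C_N$. Moreover,

$$\sum_kw_k\ge\frac{2N}\pi\sum_{k=0}^{N-1}\sin^2\frac{k\pi}{2N}=\frac{N(N-1)}\pi .$$

*Upper bound for $W_N$.* Take a maximizer. We saw in the proof of Theorem 3 that $b_k\ge1$. Hence $0<r_k\le r$, where $r=r_N\le2N$. Define the nonincreasing function $F(t)=(r^2/(2t)-1)_+^{1/2}$ for $t>0$. By the Cauchy–Schwarz inequality,

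$$w_k+b_kF(A_k)=\frac{w_k}{r_k}\,r_k+\frac{b_k}{r_k}\sqrt{r^2-r_k^2}\le r .$$

Since $b_k\le r$, we have $F(A_k)\ge F(t+r)$ for $t\in[A_{k-1},A_k]$. Also, $F$ vanishes beyond $A_N$, $\int_0^\infty F=\pi r^2/4$, and $\int_0^rF\le r\sqrt{2r}$. Therefore

$$\sum_kb_kF(A_k)\ge\int_r^\infty F\ge\frac{\pi r^2}4-r\sqrt{2r}.$$

It follows that $W_N\le Nr-\pi r^2/4+r\sqrt{2r}\le N^2/\pi+4N^{3/2}$. □

**Remarks.**

1. The constant $\pi$ has a geometric origin. The continuous version of the problem that defines $W_N$ is to maximize $\int_0^Nr\sqrt{1-\dot r^2}\,dt$ with $r(0)=0$. This is Dido's isoperimetric problem, and (15) describes its solution, a quarter of a circle. The usual estimate for the accelerated average, $\|y^N\|/A_N\le2D/A_N$, gives the constant $4$.

2. Nearly feasible iterates are nearly optimal. In the original units, (2) gives $f(x^k)\le f^*+\varepsilon+\|\lambda^k\|\,\|h(x^k)\|$. The rules that attain the bounds on $\delta$ in Theorems 1–3 keep $\|\lambda^k-\lambda^*\|\le R$, and so $\|\lambda^k\|\le2R$. For Theorem 3 this follows by induction: $\lambda^k$ is a convex combination of $\mu^{k-1}$ and $y^{k-1}$, (3) gives $\|\mu^{k-1}-\lambda^*\|\le\|\lambda^{k-1}-\lambda^*\|$, and (9) bounds $\|y^{k-1}-\lambda^*\|$.

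3. The objective values of the averages can also be controlled. Suppose that $(b,w)\in\mathcal C_N$ and $w_k\le\kappa b_k$ for all $k$. Then (3) and (9), with $\nu=0$, give
$$\sum_kw_k\big(f(x^k)-f^*\big)\le\frac\kappa2D^2-\langle\lambda^*,s^N\rangle\le\Big(1+\frac\kappa2\Big)D^2 .$$
The weights (15) with a fixed $\omega<\pi/2$ allow $\kappa=2/\cos\omega$. They yield an averaged objective error $O(D^2/N^2)$, and their asymptotic infeasibility constant tends to $\pi$ as $\omega\to\pi/2$.

## 6 Sets that change a limited number of times

We keep Assumption 2 and $\varepsilon=0$. The next lemma exploits a stretch of iterations in which the set does not change. It is a proximal relative of the method of Kim and Fessler [13]; see also [15]. We include a proof because we need a bound in terms of the last dual value, rather than the optimal one.

**Lemma 4.** *Let $(\mu^0,d_0)$ come from an earlier iteration with set $P_0$. For every $M\ge1$ there is a choice of the next $M$ multipliers such that, if the next $M$ sets are equal to each other and contained in $P_0$, then*

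$$d_M-d_0\ge\frac{M^2}{48}\|u^M\|^2 .$$

*Proof.* Let $t_M=2$. For $k<M$, define $t_k>2$ by $t_k(t_k-2)=t_{k+1}(t_{k+1}-1)$. Put

$$\alpha_1=1,\qquad\alpha_{k+1}=\frac{t_k}{t_k-1}\,\alpha_k,\qquad p_k=\frac{t_k}{\alpha_{k+1}},$$

so that $\alpha_{k+1}-\alpha_k=1/p_k$. Let $v^k=\sum_{j=1}^ku^j/p_j$, and choose $\lambda^k=\mu^{k-1}+p_kv^{k-1}$. Then $\mu^k-\mu^{k-1}=p_kv^k$. By (4),

$$d_k-d_{k-1}\ge p_k\langle v^k,u^k\rangle,\qquad d_k-d_M\ge-\sum_{i=k+1}^Mp_i\langle v^i,u^k\rangle .$$

Multiply these inequalities by $\alpha_k$ and $1/p_k$, respectively, and sum over $k=1,\dots,M$. The left-hand sides add up to $d_M-d_0$. Since $u^k=p_k(v^k-v^{k-1})$, we obtain

$$\begin{aligned}2(d_M-d_0)&\ge2\sum_kp_k^2\big(\alpha_k\|v^k\|^2-\alpha_{k+1}\langle v^{k-1},v^k\rangle\big)\\&=\sum_k\Big(\alpha_{k+1}\|u^k\|^2+(2\alpha_k-\alpha_{k+1})p_k^2\|v^k\|^2-\alpha_{k+1}p_k^2\|v^{k-1}\|^2\Big).\end{aligned}$$

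Now

$$(2\alpha_k-\alpha_{k+1})p_k^2=\frac{t_k(t_k-2)}{\alpha_{k+1}},\qquad \alpha_{k+2}\,p_{k+1}^2=\frac{t_{k+1}(t_{k+1}-1)}{\alpha_{k+1}}.$$

Since $v^0=0$ and $t_M=2$, all the terms in $v$ cancel. Thus $2(d_M-d_0)\ge\alpha_{M+1}\|u^M\|^2$.

It remains to bound $\alpha_{M+1}$. The recursion gives $t_k\ge t_{k+1}+\frac12$. Put $m_k=t_k(t_k-1)$, so that $m_1\ge M^2/4$, $m_M=2$, and $m_k/m_{k+1}=(t_k-1)/(t_k-2)$. This ratio is at most $3$ for $k=M-1$. For $k\le M-2$ it is at most $t_{k+2}/(t_{k+2}-1)$, because $t_k-1\ge t_{k+2}$. Multiplying these bounds gives $m_1/2\le3\alpha_{M+1}$, and so $\alpha_{M+1}\ge M^2/24$. □

**Theorem 5.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, with $\varepsilon=0$, for all $1\le T\le S\le N$,*

$$\frac{DT\sqrt S}{6N^2}\le E_N(S,T)\le\frac{CDT\sqrt S}{N^2},\qquad \frac{DT}{2N^2}\le\bar E_N(S,T)\le\frac{64DT}{N^2}.$$

*The rules that give the upper bounds use $N$, $S$ and $T$, but need not be told when the set changes.*

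*Proof.* *Lower bounds.* In (7), take chains of length $K=\lceil N/T\rceil\le2N/T$ and blocks of length $M=\lceil K/\lfloor S/T\rfloor\rceil\le8N/S$. The last chain, and the last block of each chain, may be shorter. There are at most $T$ chains and at most $S$ blocks.

Let all the $\ell_k$ be equal to $\ell=D/(K\sqrt N)$. Then $a_k\le K\ell$, so $\|a\|\le D$. Lemma 2 gives $\delta\ge\ell/\sqrt M$ and $\bar\delta\ge\ell/\sqrt N$, which imply the two lower bounds.

*Upper bound for $\delta$.* If $N<8T$, then $T\sqrt S>(N/8)^{3/2}$ and Theorem 2 suffices. Otherwise, put

$$K=\Big\lfloor\frac N{8T}\Big\rfloor\ge\frac N{16T},\qquad M=\max\Big\{1,\Big\lfloor\frac{KT}{2S}\Big\rfloor\Big\}\ge\frac{KT}{4S},\qquad J=\Big\lfloor\frac KM\Big\rfloor\ge\frac K{2M}.$$

Starting from $\nu=0$, perform $4T$ *rounds*. Each round takes at most $2K$ iterations and has three steps.

(a) Run $K$ iterations of Algorithm 5.1 with center $\nu$, $b_k=k$ and $w_k=0$. We number them $1,\dots,K$.

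(b) Run $J$ *segments* of $M$ iterations as in Lemma 4. Start each segment from the iteration of the current round that has the largest value $d_k$ so far.

(c) Let $\hat d$ be the largest value $d_k$ in the round. Replace $\nu$ by its projection $\nu'$ onto
$$H=\Big\{\lambda : \sum_{k=1}^Kb_k\big(f(x^k)+\langle\lambda,u^k\rangle-\hat d\big)\ge0\Big\}.$$

Step (c) is a projection of the kind used in level methods [16]. By (3), $\lambda^*\in H$, however the sets vary. Hence $\|\nu'-\lambda^*\|^2\le\|\nu-\lambda^*\|^2-\|\nu'-\nu\|^2$, and

$$\sum_{\text{rounds}}\|\nu'-\nu\|^2\le D^2 . \tag{16}$$

Call a round *good* if its sets are nested and change at most $S/T$ times. Each of these two conditions fails in fewer than $T$ rounds, so at least $2T$ rounds are good.

In a good round, the set is constant on at least $J/2$ segments. This is trivial if $M=1$, and otherwise it follows from $J\ge2\lfloor S/T\rfloor$. By Lemma 4, each such segment raises the largest value of $d_k$ by at least $M^2\delta^2/48$. Therefore

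$$\hat d-d_K\ge\frac{JM^2\delta^2}{96}\ge\frac{K^2T\delta^2}{768\,S}.$$

Apply (9) with $\lambda=\nu'\in H$. Since $2A_k-b_k^2=k\ge0$, we get

$$\|\nu'-\nu\|^2\ge2A_K(\hat d-d_K)\ge K^2(\hat d-d_K).$$

By (16), $D^2\ge K^4T^2\delta^2/(384S)$. The bound follows because $K\ge N/(16T)$.

*Upper bound for $\bar\delta$.* If $N<2T$, Theorem 2 suffices. Otherwise, let $K=\lfloor N/(2T)\rfloor\ge N/(4T)$. Starting from $\nu=0$, perform $2T$ rounds that consist of step (a) alone. Accept a round if the computable inequalities (10) hold. After an accepted round, replace $\nu$ by $\nu+y^K$. After any other round, leave $\nu$ unchanged.

At least $T$ rounds have nested sets, and these are accepted. Inequality (9) holds in every accepted round. With $\lambda=\lambda^*$, it shows that $\|\nu-\lambda^*\|$ never increases. So the final center has norm at most $2D$. It is also a nonnegative combination of the vectors $u^k$ with total weight at least $TK^2/2$. Thus $\bar\delta\le4D/(TK^2)\le64DT/N^2$. □

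## 7 Final remarks

The convergence theory of [3] is indifferent to how the sets $P_k$ vary, but the rate is not. In the convex case, a single subproblem with $\lambda^1=0$ guarantees infeasibility $D$. If the sets vary freely, the best multiplier update improves this guarantee only by the factor $\sqrt N$ in $N$ iterations. In that generality the outer method of [3] leaves no room for a better update. Room appears when the lower-level constraints are managed. By Theorem 5, it pays to keep old constraints, and either to add new ones in batches or to average the iterates.

These are worst-case statements about outer iterations. We do not claim that the αBB procedure of [3] generates the sets (7), and we do not count the work that valid constraints save inside a subproblem. The dimension of the hard problems must grow with $N$: for fixed $m$ and $\varepsilon=0$, the inequalities (8) can drive a linearly convergent cutting-plane method. Randomized rules and rules that use the Jacobian of $h$ lie outside our model.

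Two questions remain open here. One is the exact value of $E_N(1,1)$, for which Theorems 3 and 4 give the lower bound $(\pi-o(1))D/N^2$. The other is the exact effect of a positive tolerance $\varepsilon$ in the convex case.
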